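\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\rd}{\mathrm d}
\newcommand{\E}{\mathsf E}
\newcommand{\Pp}{\mathsf P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\xL}{\underline x}
\newcommand{\xU}{\overline x}

\title{Classical Solutions and Optimal Barriers in Brownian\\ Inventory Control with Smooth Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon singular control of an inventory whose trend is learned by a decision maker with smooth ambiguity preferences. For a Gaussian prior, Archankul and Thijssen (2025) characterise the value function as a continuous viscosity solution of a degenerate variational inequality with a quadratic gradient term. We strengthen this result in two ways. First, for Lipschitz coefficients and without convexity, every continuous viscosity solution that is bounded below has, in the interior, a locally H\"older continuous derivative in the direction of the noise. Second, suppose that the inventory is an arithmetic Brownian motion, the holding cost is convex and Lipschitz, there is no terminal cost, and beliefs follow Bayes' rule without truncation. Then, for every prior with uniformly bounded posterior variance and every degree of ambiguity aversion, the value function is $C^{1,2}$ on the whole state space. It is the only viscosity solution that is bounded below and grows at most linearly. In this setting there is exactly one optimal policy, which reflects the inventory between two continuous, belief-dependent and possibly infinite barriers.

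\medskip
\noindent\emph{Keywords:} Inventory Model, Singular Control, Smooth Ambiguity, Bayesian Learning, Smooth Fit, Free Boundaries
\end{abstract}

\section{Introduction}

In this paper, we ask how regular the value function of an inventory problem with smooth ambiguity is, and whether the problem has an optimal policy. A decision maker (DM) restocks and offloads at proportional costs, learns an unknown trend from the inventory flow, and is averse to the uncertainty that remains about this trend. Our starting point is the model of \citet{AT25}.

The two questions are linked. The natural policy is to intervene when the marginal value of inventory reaches the marginal cost of control, and the DM's worst-case belief is determined by the derivative of the value function in the direction of the noise. Continuity of the value function does not ensure that either derivative exists.

When the trend is known, the optimality of barrier policies goes back to \citet{HT83} and \citet{K83}. The marginal value then solves a double obstacle problem, which \citet{DY09} and \citet{DF14} exploit in finite-horizon models. When the trend is unknown, a single Brownian motion drives both the inventory and the belief, so the problem is two-dimensional and degenerate. \citet{FFR23} solve it for an ambiguity-neutral DM with a two-point prior, an infinite horizon and a superlinear holding cost. They construct an optimal policy and obtain, in transformed coordinates, Lipschitz boundaries and a $C^1$ marginal value. \citet{CCF25} treat an ergodic problem with a hidden two-state chain. In a consumption model with a similar degeneracy, \citet{HJO26} obtain Lipschitz thresholds, smooth fit along the noise, and smoothness of the thresholds on part of the state space. In all three papers the criterion is a linear expectation.

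Smooth ambiguity was introduced by \citet{KMM05}, and we use the continuous-time version of \citet{HS11}. \citet{AT25} combine it with singular control and a Gaussian prior. Their main result (Theorem 2 there) states that the value function is the unique continuous viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation. Its proof assumes that policies do not act in the continuation region (their Assumption 1). The barrier policy is derived heuristically, under the hypothesis that the value function is $C^{1,2}$.

Our first contribution, Theorem \ref{thm:general}, applies to their HJB equation with general Lipschitz coefficients. In the interior, every continuous viscosity solution that is bounded below has a locally H\"older continuous first derivative along the noise. Its second derivative along the noise and its time derivative lie in $L^q_{\rm loc}$ for all $q<\infty$. For elliptic HJB equations, \citet{FFRo25} prove differentiability along the noise for semiconvex supersolutions. We need no semiconvexity.

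Our main contribution, Theorem \ref{thm:main}, concerns an arithmetic Brownian inventory with a convex Lipschitz holding cost and no terminal cost, which includes the costs in the numerical study of \citet{AT25}. Beliefs follow Bayes' rule and are not truncated (see Remark \ref{rem:filter}). We prove that the value function is $C^{1,2}$, also across the free boundaries, and that reflection at these boundaries is the unique optimal policy. Inaction in the continuation region thus becomes a conclusion. The prior may be any distribution with uniformly bounded posterior variance, and neither the horizon nor the ambiguity aversion has to be small. To our knowledge, the result for general priors is new even without ambiguity.

The main difficulty is that, under ambiguity, the drift in the obstacle problem for the marginal value depends on the gradient of the value function itself. We show that this drift is Lipschitz, by means of one-sided second-derivative bounds that survive intervention. We can then compare the derivatives of the marginal value along and across the noise, and this transfers smooth fit to the degenerate direction. Several tools come from earlier work. The change of coordinates is in the spirit of \citet{JP17}, and the penalisation corresponds to intervention at Poisson times \citep{W01}. Regularity on slices of the state space is used by \citet{FP14} and \citet{DiF23}. Comparisons between directional derivatives give Lipschitz boundaries in \citet{FFR23} and \citet{HJO26}.

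Sections \ref{sec:model} and \ref{sec:opt} set up the model and the cost criterion. Section \ref{sec:visc} treats general coefficients. Section \ref{sec:pen} constructs a candidate value function in the Brownian case, and Section \ref{sec:fb} studies its free boundaries. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:concl} concludes.

\section{Model formulation}\label{sec:model}

Let $T<\infty$, let $B$ be a Brownian motion, and let $\theta$ be an independent random variable with law $\pi$, the \emph{prior}. The DM observes $Y_t\triangleq\theta t+B_t$. A \emph{control policy} is a pair $A=(A^+,A^-)$ of finite, non-decreasing, right-continuous processes that are adapted to the augmented filtration of $Y$ and vanish before the initial time. We write $\mathcal D$ for the set of policies and impose no boundedness on them. For Lipschitz $\alpha$ and $\sigma$, the inventory follows
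\begin{equation}\label{eq:X}
\rd X_s=\alpha(X_s)\rd s+\sigma(X_s)\rd Y_s+\rd A^+_s-\rd A^-_s .
\end{equation}
By Bayes' rule, the posterior at time $t$ given $Y_t=y$ is
\[
\pi_{t,y}(\rd\vartheta)=e^{\vartheta y-\vartheta^2t/2-\Lambda(t,y)}\pi(\rd\vartheta),\qquad
\Lambda(t,y)\triangleq\log\int e^{\vartheta y-\vartheta^2t/2}\pi(\rd\vartheta).
\]
Its mean is $m\triangleq\Lambda_y$ and its variance is $S\triangleq\Lambda_{yy}$. Moreover, $\rd Y_s=m(s,Y_s)\rd s+\rd\overline B_s$, where the innovation $\overline B$ is a Brownian motion.

\begin{assumption}\label{as:prior}
The prior has all exponential moments, and $\overline S\triangleq\sup_{[0,T]\times\R}S<\infty$.
\end{assumption}

For $\pi=\mathsf N(m_0,s_0)$ we have $S=S_t\triangleq s_0/(1+s_0t)$ and $m=S_t(y+m_0/s_0)$, so the assumption holds. It also holds for every compactly supported prior. By the conditional variance formula, it holds for the convolution of such a prior with a Gaussian as well.

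Assumption \ref{as:prior} gives $\Lambda(t,y+\lambda)-\Lambda(t,y)-\lambda m(t,y)\le\overline S\lambda^2/2$. The centred posteriors are therefore uniformly sub-Gaussian, and their third moment $S_y$ is bounded. Also $|m(t,y)|\le C(1+|y|)$.

\begin{remark}\label{rem:filter}
The hidden parameter in \citet{AT25} is $-\theta$, so their belief is $M_s=-m(s,Y_s)$. Bayes' rule gives $\rd M_s=-S_s\rd\overline B_s$. They work with the opposite sign, and they reflect $M$ at the ends of an interval $[\underline m,\overline m]$. Theorem \ref{thm:general} covers both signs, with or without reflection. Theorem \ref{thm:main} concerns the Bayesian filter without reflection. There, beliefs can be confined to an interval by choosing a prior supported in it.
\end{remark}

\section{Optimisation problem under ambiguity}\label{sec:opt}

Let $f\ge0$ be a continuous holding cost, $\ell,u>0$ the unit costs of restocking and offloading, $\rho>0$ the discount rate, and $\gamma\ge0$ the degree of ambiguity aversion. Define
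\begin{equation}\label{eq:H}
H(t,y,z)\triangleq\int_0^z m(t,y+\gamma r)\rd r=\frac{\Lambda(t,y+\gamma z)-\Lambda(t,y)}{\gamma},
\end{equation}
where the second expression requires $\gamma>0$. This is the exponential certainty equivalent of $\theta z$ under the posterior. We have $0\le H_{zz}\le\gamma\overline S$ and $|H_y|\le\overline S|z|$. The Hessian of $H$ in $(y,z)$ is bounded for bounded $z$.

Start the system at $X_{t-}=x$, $Y_t=y$. For a bounded progressively measurable process $\zeta$, let $\Pp^\zeta$ be the law under which $Y$ has drift $H_z(s,Y_s,\zeta_s)$. These laws exist and are equivalent by Girsanov's theorem, since the drift grows linearly. Under $\Pp^\zeta$ the posterior $\pi_{s,Y_s}$ is replaced by $\pi_{s,Y_s+\gamma\zeta_s}$. The penalty for this distortion is
\[
\Psi(s,y,\zeta)\triangleq\zeta H_z(s,y,\zeta)-H(s,y,\zeta)\in[0,\gamma\overline S\zeta^2/2],
\]
which for $\gamma>0$ is the relative entropy of the distortion divided by $\gamma$. The cost of a policy and the \emph{value function} are
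\begin{align}
J(t,x,y;A)&\triangleq\sup_\zeta\E^\zeta\bigg[\int_{[t,T]}e^{-\rho(s-t)}\Big(\big(f(X_s)-\Psi(s,Y_s,\zeta_s)\big)\rd s+\ell\,\rd A^+_s+u\,\rd A^-_s\Big)\bigg],\label{eq:J}\\
v(t,x,y)&\triangleq\inf_{A\in\mathcal D}J(t,x,y;A).\notag
\end{align}
The corresponding backward stochastic differential equation (BSDE) is
\begin{equation}\label{eq:BSDE}
-\rd J_s=\big(f(X_s)-\rho J_s+H(s,Y_s,Z_s)\big)\rd s+\ell\,\rd A^+_s+u\,\rd A^-_s-Z_s\rd Y_s,\qquad J_T=0 .
\end{equation}
For a Gaussian prior, $H=mz+\frac{\gamma S_t}2z^2$. Written in terms of $\overline B$, equation \eqref{eq:BSDE} then has the driver $f-\rho J+\frac{\gamma S_t}{2}Z^2$ of \citet[Theorem 1]{AT25}. The HJB equation is
\begin{equation}\label{eq:HJB}
\min\{\cA v,\ \ell+v_x,\ u-v_x\}=0,
\end{equation}
where
\[
\cA v\triangleq v_t+\alpha v_x+\tfrac12(\sigma^2v_{xx}+2\sigma v_{xy}+v_{yy})+H(t,y,\sigma v_x+v_y)-\rho v+f(x).
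\]

\begin{definition}
A continuous function $w$ is a \emph{viscosity subsolution} of \eqref{eq:HJB} if $\min\{\cA\phi,\ell+\phi_x,u-\phi_x\}\ge0$ wherever a function $\phi\in C^{1,2}$ touches $w$ locally from above. It is a \emph{supersolution} if this minimum is non-positive wherever $\phi$ touches $w$ locally from below. It is a \emph{viscosity solution} if it is both.
\end{definition}

\begin{remark}\label{rem:AT}
In the HJB equation of \citet{AT25}, set the variance equal to its deterministic value $S_t$ and write the belief as $S_ty$. Since $(1/S_t)'=1$, their equation becomes \eqref{eq:HJB} on $\{0<t<T,\ \underline m<S_ty<\overline m\}$, with $H=S_tyz+\frac{\gamma S_t}{2}z^2$ and with $\alpha(x)$ replaced by $\alpha(x)-2\sigma(x)S_ty$. For this reason we let $\alpha$ depend on $(t,x,y)$ in the next section.
\end{remark}

Throughout, $c(d)\triangleq\ell d^++ud^-$ is the cost of moving the inventory by $d$. The space $W^{1,2}_q$ consists of the functions $U(t,y)$ with $U,U_t,U_y,U_{yy}\in L^q$. For $q>3$, both $U$ and $U_y$ are then locally H\"older continuous.

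\section{Regularity of viscosity solutions}\label{sec:visc}

We begin with a one-dimensional estimate, which we prove by the method of \citet{IL90}.

\begin{lemma}\label{lem:IL}
Let $U$ be bounded and continuous on an open set $O\subset\R^2$, and let $K>0$. Suppose that, for smooth $\varphi$,
\begin{align}
\varphi_t+\tfrac12\varphi_{yy}&\ge-K(1+\varphi_y^2)&&\text{at local maxima of }U-\varphi,\label{eq:sub}\\
\varphi_t+\tfrac12\varphi_{yy}&\le K(1+\varphi_y^2)&&\text{at local minima of }U-\varphi.\label{eq:super}
\end{align}
Then $U\in W^{1,2}_{q,\rm loc}(O)$ for all $q<\infty$, with local bounds that depend on $U$ only through $K$ and $\sup|U|$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:IL}]
Let $\{|t-t_0|\le R,\ |y-y_0|\le2R\}\subset O$ and $N\triangleq2\sup|U|/R^2$. For $0<r\le R$, put $\omega(s)\triangleq(2K)^{-1}\log(1+2K\lambda s)$, with $\lambda$ so large that $\omega(r)\ge2\sup|U|$ and $2K\lambda r\ge1$. Then $\omega''=-2K\omega'^2$, and $\omega'\ge1/(4Kr)$ on $[0,r]$. Suppose that
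\[
U(t,y)-U(t,y')-\omega(|y-y'|)-N\big((t-t_0)^2+(y-y_0)^2\big)
\]
has a positive maximum over $|t-t_0|\le R$, $|y-y_0|\le R$, $|y-y'|\le r$. It is attained in the interior, with $y\ne y'$. The parabolic theorem on sums \citep[Theorem 8.3]{CIL92}, tested with the vector $(1,-1)$, gives a limiting superjet $(\tau_1,z_1,X_1)$ at $(t,y)$ and a limiting subjet $(\tau_2,z_2,X_2)$ at $(t,y')$ such that
\[
|\tau_1-\tau_2|\le2NR,\qquad|z_2|=\omega',\qquad|z_1-z_2|\le2NR,\qquad X_1-X_2\le4\omega''+2N+2 .
\]
Subtracting \eqref{eq:super} from \eqref{eq:sub} yields
\[
-K(2+3\omega'^2+8N^2R^2)\le2NR+N+1-4K\omega'^2,
\]
which is false for small $r$. Hence $U(t_0,y_0)-U(t_0,y')\le\lambda|y_0-y'|$ for $|y_0-y'|\le r$, and $U$ is locally Lipschitz in $y$.

It follows that $U_t+\frac12U_{yy}$ is locally bounded above and below in the viscosity sense, and so also in the sense of distributions \citep{I95}. The interior $L^q$ estimates for the heat equation complete the proof.
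\end{proof}

Let $\Gamma^p$ solve $(\Gamma^p)'=\sigma(\Gamma^p)$ with $\Gamma^p(0)=p$. The noise moves $(X,Y)$ along the curves $y\mapsto(\Gamma^p(y),y)$.

\begin{theorem}\label{thm:general}
Let $O\subset\R^2$ be open and $\sigma$ Lipschitz. Let $\alpha(t,x,y)$, $f(x)$ and $H(t,y,z)$ be any continuous functions with $|H|\le C(1+z^2)$ locally uniformly in $(t,y)\in O$. Suppose that $w$ is a viscosity solution of \eqref{eq:HJB} on $\{(t,x,y):(t,y)\in O,\ x\in\R\}$ and is bounded below. Then:
\begin{enumerate}
\item[(i)] $U^p(t,y)\triangleq w(t,\Gamma^p(y),y)$ belongs to $W^{1,2}_{q,\rm loc}(O)$ for all $q<\infty$, with bounds that are locally uniform in $p$.
\item[(ii)] $w$ is locally Lipschitz in $(x,y)$, and $w_t\in L^q_{\rm loc}$ for all $q<\infty$. The derivative along the noise, $Z(t,\Gamma^p(y),y)\triangleq U^p_y(t,y)$, exists everywhere, equals $\sigma w_x+w_y$ a.e., and is locally H\"older continuous in $(t,x,y)$.
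\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The subsolution property gives $-\ell\le w_x\le u$ in the viscosity sense, that is,
\begin{equation}\label{eq:wM}
w(t,x,y)=\min_{x'}\{w(t,x',y)+c(x'-x)\}.
\end{equation}
Restrict $p$ to a bounded set and $(t,y)$ to a relatively compact open subset of $O$. The constants below depend on these sets, but not on the test function or on $\epsilon$. Let $\Gamma_\epsilon$ be the mollification of $\Gamma^p\in C^{1,1}_{\rm loc}$ at scale $\epsilon<1/2$. Then
\begin{equation}\label{eq:curve}
|\Gamma_\epsilon''|\le C,\qquad|\sigma(x)-\Gamma_\epsilon'(y)|\le C\big(|x-\Gamma_\epsilon(y)|+\epsilon\big).
\end{equation}

\textbf{Supersolution inequality.} Let $U^p-\varphi$ have a strict minimum at $(t_0,y_0)$ on a small closed ball around this point. Let $c_\epsilon$ be the mollification of $(1-\epsilon)c$ at scale $\epsilon$, so that
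\[
-u<c_\epsilon'<\ell,\qquad0\le c_\epsilon''\le C\epsilon^{-1}\mathbf 1_{[-\epsilon,\epsilon]} .
\]
Put $\phi\triangleq\varphi(t,y)-c_\epsilon(x-\Gamma_\epsilon(y))$, and minimise $w-\phi$ over $(t,y)$ in the ball and \emph{all} $x\in\R$. Since $w$ is bounded below, a minimiser $(t_\epsilon,x_\epsilon,y_\epsilon)$ exists. Comparison with $x=\Gamma_\epsilon(y_\epsilon)$ gives $|x_\epsilon|\le C$. By \eqref{eq:wM}, $\min_x(w-\phi)\to U^p-\varphi$ uniformly, so $(t_\epsilon,y_\epsilon)\to(t_0,y_0)$.

Both gradient constraints are strict for $\phi$. After a constant is added so that $\phi$ touches $w$, we must therefore have $\cA\phi\le0$ at the minimiser. By \eqref{eq:curve}, at that point
\begin{align*}
\sigma\phi_x+\phi_y&=\varphi_y-c_\epsilon'\,(\sigma-\Gamma_\epsilon')=\varphi_y+O(1),\\
\sigma^2\phi_{xx}+2\sigma\phi_{xy}+\phi_{yy}&=\varphi_{yy}-c_\epsilon''\,(\sigma-\Gamma_\epsilon')^2+c_\epsilon'\Gamma_\epsilon''=\varphi_{yy}+O(1).
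\end{align*}
The terms $\alpha\phi_x$, $\rho w$ and $f$ are bounded there. Letting $\epsilon\to0$ gives \eqref{eq:super} for $U^p$.

\textbf{Subsolution inequality.} At a strict maximum of $U^p-\varphi$, use $\phi\triangleq\varphi+\tilde c_\epsilon(x-\Gamma_\epsilon(y))$, where $\tilde c_\epsilon$ is the mollification of $2\max\{\ell,u\}|\cdot|$. The maximisers of $w-\phi$ converge to $(t_0,\Gamma^p(y_0),y_0)$, and $\cA\phi\ge0$ at each of them. The same computation gives \eqref{eq:sub}.

Lemma \ref{lem:IL} now proves (i). The map $(p,y)\mapsto(\Gamma^p(y),y)$ is locally bi-Lipschitz, and $U^p$ is locally Lipschitz in $p$ by \eqref{eq:wM}. By (i), $U^p_y$ is locally H\"older in $(t,y)$ with some exponent $\beta$, locally uniformly in $p$. Comparing it with a difference quotient of step $h$ gives $|U^p_y-U^{p'}_y|\le C(h^\beta+|p-p'|/h)$. The choice $h=|p-p'|^{1/(1+\beta)}$ proves (ii).
\end{proof}

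\section{Coordinate transform and penalisation}\label{sec:pen}

From now on $H$ is given by \eqref{eq:H}, and we impose Assumption \ref{as:prior} together with the following.

\begin{assumption}\label{as:abm}
$\alpha\equiv a\in\R$, $\sigma\equiv b>0$, and $f\ge0$ is convex with Lipschitz constant $L$.
\end{assumption}

We write $f'$ for the right derivative of $f$. The quantity $X_s-as-bY_s$ changes only when the DM acts. We therefore use the coordinates $(t,p,y)$, where $x=p+at+by$, and call a set $\{p=\text{const}\}$ a \emph{leaf}. In these coordinates \eqref{eq:HJB} reads $\min\{G,\ell+V_p,u-V_p\}=0$, with
\begin{equation}\label{eq:G}
G\triangleq V_t+\tfrac12V_{yy}+H(t,y,V_y)-\rho V+f(x).
\end{equation}
We construct a smooth solution here and in Section \ref{sec:fb}, and identify it with the value function in Section \ref{sec:main}.

Let $\cW$ be the set of continuous functions $U$ on $[0,T]\times\R$ that vanish at $t=T$, have bounded $U_y$, and lie in $W^{1,2}_q((0,T)\times(-N,N))$ for all finite $q$ and $N$. For measurable $\nu$ with $\nu-m$ bounded, put $\cL^\nu\triangleq\partial_t+\frac12\partial_{yy}+\nu\partial_y$.

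\begin{lemma}[Linear Estimates]\label{lem:lin}\leavevmode
\begin{enumerate}
\item[(a)] Let $O$ be relatively open in $[t_0,T)\times\R$. Let $U$ be continuous and of linear growth on $\overline O$, locally in every $W^{1,2}_q$ on $O$, and non-positive on $\overline O\setminus O$. If $\cL^\nu U-\lambda U\ge-g(t)$ a.e.\ in $O$, where $g\ge0$ and $\lambda(t,y)\ge\lambda_0\ge0$ are bounded, then $U\le\int_t^Te^{-\lambda_0(s-t)}g(s)\rd s$ in $O$.
\item[(b)] If $U\in\cW$, then $\|U_y\|_\infty\le C\|\cL^\nu U\|_\infty$, where $C$ depends only on $T$, $\overline S$ and $\|\nu-m\|_\infty$.
\item[(c)] For $U\in\cW$, local bounds on $U$, $\nu$ and $\cL^\nu U$ give local $W^{1,2}_q$ bounds on $U$. Hence they give local H\"older bounds on $U$ and $U_y$ in $[0,T]\times\R$.
\item[(d)] Let $I$ be an open interval, and let $U\ge0$ be continuous on $[t_0,t_1)\times I$ with $U_y\in L^2_{\rm loc}$. Suppose that $\cL^\nu U+\lambda U\le0$ in distributions, with $\lambda$ bounded. If $U$ vanishes at a point of $\{t_0\}\times I$, then $U\equiv0$.
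\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
Part (a) follows from It\^o's formula for Sobolev functions \citep[Chapter 2]{Kr80}, applied to $\rd Y=\nu\,\rd s+\rd B$ up to its exit from $O$. Parts (c) and (d) are the local $L^q$ estimate and the strong maximum principle \citep[Chapters VII and VI]{L96}.

For (b), let $P_{t,s}$ be the transition operator associated with $\cL^m$. Its kernel is the heat kernel multiplied by $e^{\Lambda(s,y')-\Lambda(t,y)}$. The logarithmic $y$-derivative of this kernel is $(y'-y)/(s-t)-m(t,y)$, which has mean zero and variance $S(t,y)+(s-t)^{-1}$. Hence
\begin{equation}\label{eq:P}
\|\partial_yP_{t,s}g\|_\infty\le C(s-t)^{-1/2}\|g\|_\infty .
\end{equation}
Now use $U(t)=\int_t^TP_{t,s}[(\nu-m)U_y-\cL^\nu U]\rd s$ and Gronwall's lemma for the kernel $(s-t)^{-1/2}$.
\end{proof}

We often use the following consequence of (c) and the Arzel\`a--Ascoli theorem. If $U(t,p,y)$ is continuous and satisfies the bounds of (c) on each leaf, locally uniformly in $p$, then $U_y$ is continuous in $(t,p,y)$.

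\begin{lemma}\label{lem:semi}
Let $\lambda\ge0$ be constant, and let $g$ be continuous with $g_y$ bounded. There is a unique $U\in\cW$ with $U_t+\frac12U_{yy}+H(t,y,U_y)-\lambda U+g=0$. It is non-decreasing in $g$, and
\begin{equation}\label{eq:grad}
\|U_y(t)\|_\infty\le\int_t^Te^{-\lambda(s-t)}\big(\overline S\|U_y(s)\|_\infty+\|g_y(s)\|_\infty\big)\rd s .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:semi}]
Define $H^N$ by truncating $r$ at $\pm N$ in the integrand of \eqref{eq:H}. Then $H^N-mz$ is uniformly Lipschitz in $z$, and $|H^N_y|\le\overline S|z|$. Since $m$ is Lipschitz in $y$, $P_{t,s}$ preserves Lipschitz functions. By \eqref{eq:P}, the equation
\[
U(t)=\int_t^Te^{-\lambda(s-t)}P_{t,s}\big[g+H^N(s,\cdot,U_y)-mU_y\big]\rd s
\]
defines a contraction for $U_y$ in an exponentially time-weighted supremum norm. Its solution lies in $\cW$ by the $L^q$ theory. Applying Lemma \ref{lem:lin}(a) to $\pm(U(t,y+h)-U(t,y))$ gives \eqref{eq:grad}. Thus $U_y$ is bounded independently of $N$, and the truncation is inactive for large $N$. The difference of two solutions solves a linear equation whose drift is an average of $H_z$. So Lemma \ref{lem:lin}(a) also gives monotonicity and uniqueness.
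\end{proof}

Define the intervention operator $\cM V(t,p,y)\triangleq\min_{p'}\{V(t,p',y)+c(p'-p)\}$. For continuous $V\ge0$, every minimiser $\hat p$ satisfies
\begin{equation}\label{eq:phat}
|\hat p-p|\le V(t,p,y)/\min\{\ell,u\}.
\end{equation}
The operator preserves order, continuity, convexity in $p$, and Lipschitz constants in $p$ and in $y$. Being an inf-convolution, it also preserves the property that $V+Ky^2$ is convex in $(p,y)$. For $n\ge1$ we consider the penalised equation
\begin{equation}\label{eq:pen}
V_t+\tfrac12V_{yy}+H(t,y,V_y)-\rho V+f(x)=n(V-\cM V),\qquad V(T,\cdot,\cdot)=0 .
\end{equation}
In the rest of this section, the constants $C$, $C_1$, $K$ and $c_0$ do not depend on $n$.

\begin{lemma}\label{lem:pen}
Equation \eqref{eq:pen} has a continuous solution $V$ that lies in $\cW$ on each leaf, is convex in $p$, and satisfies $0\le V\le C(1+|p|+|y|)$ and $|V_p|+|V_y|\le C$. If $\gamma>0$, then $V+\frac{\overline S(T-t)}{2\gamma}y^2$ is convex in $(p,y)$.
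\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:pen}]
Put $V^0=0$. On each leaf, obtain $V^{j+1}$ from Lemma \ref{lem:semi} with $\lambda=\rho+n$ and $g=f(x)+n\cM V^j$. Then $0\le V^j\le V^{j+1}$. We use the identity
\begin{equation}\label{eq:id}
\int_t^Te^{-n(s-t)}\big(1+n(T-s)\big)\rd s=T-t .
\end{equation}
By induction and Lemma \ref{lem:lin}(a), it gives $|V^j_p|\le L(T-t)$. Similarly, \eqref{eq:grad} and Gronwall's lemma give $|V_y^j|\le\kappa(t)$, where $-\kappa'=\overline S\kappa+bL$ and $\kappa(T)=0$. Since $\cM V^j\le V^{j+1}$, we have $\cL^mV^{j+1}\ge-f-C$. Therefore $V^{j+1}\le\int_t^TP_{t,s}(f+C)\rd s\le C(1+|p|+|y|)$.

For convexity, fix $p_1,p_2,h$, put $p_0=(p_1+p_2)/2$, and define
\[
\Delta^j(t,y)\triangleq V^j(t,p_1,y+h)+V^j(t,p_2,y-h)-2V^j(t,p_0,y).
\]
If $\gamma>0$, then \eqref{eq:H} and $0\le\Lambda_{yy}\le\overline S$ imply
\[
H(t,y+h,z_1)+H(t,y-h,z_2)-2H(t,y,z_0)\ge H_z(t,y,z_0)(z_1+z_2-2z_0)-\overline Sh^2/\gamma .
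\]
Suppose that $V^j$ has the stated convexity, so that $\cM V^j$ has it too. With $\nu=H_z(t,y,V^{j+1}_y(t,p_0,y))$, the convexity of $f$ gives
\[
\cL^\nu\Delta^{j+1}-(\rho+n)\Delta^{j+1}\le\big(1+n(T-t)\big)\overline Sh^2/\gamma .
\]
By Lemma \ref{lem:lin}(a) and \eqref{eq:id}, $\Delta^{j+1}\ge-(T-t)\overline Sh^2/\gamma$, which closes the induction. With $h=0$ there is no error term, and the argument gives convexity in $p$ for all $\gamma\ge0$.

By Lemma \ref{lem:lin}(c) and \eqref{eq:phat}, the functions $V^j$, $V^j_y$ and $\cM V^j$ converge locally uniformly. The limit solves \eqref{eq:pen}.
\end{proof}

Write $\mu\triangleq H_z(t,y,V_y)=m(t,y+\gamma V_y)$ for the worst-case drift, and $\cL\triangleq\cL^\mu$. Let $\Pi$ be the projection onto $[-\ell,u]$, and put $\beta_n(r)\triangleq n(r-\Pi r)$.

\begin{lemma}\label{lem:W}
The derivative $W\triangleq V_p$ exists and is continuous. On each leaf it lies in $\cW$ and satisfies
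\begin{equation}\label{eq:W}
\cL W-\rho W+f'(x)=\beta_n(W),\qquad|\beta_n(W)|\le L,\qquad|W_y|\le C .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:W}]
By convexity, $V$ has one-sided $p$-derivatives $W^\pm$, and those of $\cM V$ are $\Pi W^\pm$. The difference quotients of $V$ in $p$ solve linear equations with bounded right-hand sides. Their drifts converge locally uniformly to $\mu$, because $V_y$ is continuous. By Lemma \ref{lem:lin}(b) and (c), both $W^+$ and $W^-$ lie in $\cW$ and solve the equation in \eqref{eq:W}. Since $\beta_n$ is non-decreasing, Lemma \ref{lem:lin}(a) gives $W^+=W^-$. Continuity of $W$ follows from the continuity of $V$ and its convexity in $p$.

Comparison with the constants $u+L/n$ and $-\ell-L/n$ gives $|\beta_n(W)|\le L$. Then $|\cL W|\le C$, and Lemma \ref{lem:lin}(b) bounds $W_y$.
\end{proof}

\begin{lemma}[Lipschitz Worst-Case Drift]\label{lem:mu}
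The drift $\mu$ is $K$-Lipschitz in $p$ and in $y$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:mu}]
The case $\gamma=0$ is trivial. For $\gamma>0$, Lemmas \ref{lem:pen} and \ref{lem:W} give $|V_{py}|\le C$ and $V_{yy}\ge-C$, so it remains to bound $V_{yy}$ from above. Since $f$ may have kinks, we take differences in the direction that leaves $x$ fixed. For $0<h\le1$, let
\[
d^\pm(t,p,y)\triangleq V(t,p\mp bh,y\pm h)-V(t,p,y),\qquad|d^\pm|\le Ch .
\]
Let $\hat p$ be a minimiser in $\cM V(t,p,y)$, and put $\hat d^\pm\triangleq d^\pm(t,\hat p,y)$. Using the same intervention at the shifted point gives $\cM V(t,p\mp bh,y\pm h)-\cM V(t,p,y)\le\hat d^\pm$. The cost $f$ cancels when we subtract the two instances of \eqref{eq:pen}. Taylor's formula for $H$ at $(t,y,V_y)$ then gives, for some $C_1>0$,
\[
\cL d^\pm\ge\rho d^\pm\mp hH_y-C_1h^2-C_1(d_y^\pm)^2-n(\hat d^\pm-d^\pm).
\]
An exponential transform removes the gradient term. Let $\phi(r)\triangleq(e^{2C_1r}-1)/(2C_1)$, so that $\cL\phi(d)=\phi'(d)(\cL d+C_1d_y^2)$. By convexity, $d\phi'(d)\ge\phi(d)$ and $\phi'(d)(\hat d-d)\le\phi(\hat d)-\phi(d)$. Also $|\phi'(d^+)-\phi'(d^-)|\le Ch$. Hence $\Phi\triangleq\phi(d^+)+\phi(d^-)$ satisfies
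\[
\cL\Phi-(\rho+n)\Phi\ge-Ch^2-n\overline\Phi(t),\qquad\overline\Phi(t)\triangleq\sup_{p,y}\Phi(t,p,y)^+ .
\]
Lemma \ref{lem:lin}(a) gives $\overline\Phi(t)\le\int_t^Te^{-n(s-t)}(Ch^2+n\overline\Phi(s))\rd s$. By \eqref{eq:id} and Gronwall's lemma, $\overline\Phi\le CTh^2$. As $d^++d^-\le\Phi$, we obtain $(\partial_y-b\partial_p)^2V\le C$ in distributions. Finally, since $V_{pp}\ge0$,
\[
V_{yy}=(\partial_y-b\partial_p)^2V+2bW_y-b^2V_{pp}\le C .\qedhere
\]
\end{proof}

\begin{lemma}[Cone Estimate]\label{lem:cone}
The function $W$ is non-decreasing in $y$, and there is $c_0\in(0,1)$ such that
\begin{equation}\label{eq:cone}
W(t,p,y+c_0h)\le W(t,p+h,y)\le W(t,p,y+h/c_0)\qquad\text{for all }h>0 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cone}]
On a fixed leaf, let $\rd Y_s=\mu(s,p,Y_s)\rd s+\rd B_s$ with $Y_t=y$. By \eqref{eq:W}, $W$ is the bounded fixed point of the contraction
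\[
U\mapsto\E\int_t^Te^{-(\rho+n)(s-t)}\big(f'(p+as+bY_s)+n\Pi U(s,Y_s)\big)\rd s .
\]
As $\mu$ is Lipschitz, $Y_s$ increases with $y$, so this map preserves monotonicity in $y$. Hence $W_y\ge0$. Since $V_{yp}=W_y$, the drift $\mu$ is non-decreasing in $p$.

For a positive $C^1$ function $k(t)$, put $\widetilde W(t,y)\triangleq W(t,p,y+k(t)h)$ and $\widehat W(t,y)\triangleq W(t,p+h,y)$. Define $\tilde\mu$ and $\hat\mu$ in the same way. By \eqref{eq:W}, for some bounded $\lambda\ge\rho$,
\[
(\cL^{\hat\mu}-\lambda)(\widetilde W-\widehat W)=-(\tilde\mu-k'h-\hat\mu)\widetilde W_y-\big(f'(x+bkh)-f'(x+h)\big).
\]
First take $k=b^{-1}e^{-K(T-t)}$. Then $bk\le1$ and $\tilde\mu-k'h\le\mu(t,p,y)\le\hat\mu$. The right-hand side is non-negative, so $\widetilde W\le\widehat W$ by Lemma \ref{lem:lin}(a). Next take $k'=-K(k+1)$ with $k(T)=b^{-1}$. Then $bk\ge1$ and $\tilde\mu-k'h\ge\hat\mu$, so $\widetilde W\ge\widehat W$. Both choices of $k$ are bounded above and away from zero, and \eqref{eq:cone} follows.
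\end{proof}

We now let $n\to\infty$ and keep the notation $V,W,\mu,\cL$ for the limit.

\begin{proposition}\label{prop:limit}
There is a function $V$, convex in $p$ and with $0\le V\le C(1+|p|+|y|)$, such that $W=V_p$ takes values in $[-\ell,u]$ and the following hold.
\begin{enumerate}
\item[(i)] $V$, $V_y$ and $W$ lie in $\cW$ on each leaf, with local bounds that are locally uniform in $p$.
\item[(ii)] $V$, $V_y$, $V_{yy}$, $W$ and $W_y$ are continuous on $[0,T]\times\R^2$, and the last four are bounded. Moreover, $W_y\ge0$ and \eqref{eq:cone} holds.
\item[(iii)] On $\cC\triangleq\{-\ell<W<u\}$, the function $G$ of \eqref{eq:G} vanishes a.e. On each leaf,
\begin{equation}\label{eq:obst}
\cL W=(\rho W-f'(x))\mathbf 1_{\cC}\quad\text{a.e.}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Mark the penalised quantities with $n$. By convexity, $G^n\triangleq n(V^n-\cM V^n)$ is the sum of
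\[
G^n_+=\int_{-\infty}^pn(W^n-u)^+\rd p'\qquad\text{and}\qquad G^n_-=\int_p^\infty n(-\ell-W^n)^+\rd p' .
\]
By \eqref{eq:W}, $G^n$ is $L$-Lipschitz in $p$. It vanishes at $\hat p$, so \eqref{eq:phat} gives $0\le G^n\le CV^n$. By Lemma \ref{lem:cone},
\[
G^n_+(t,p,y)\le G_+^n(t,p,y+h)\le G_+^n(t,p+h/c_0,y)\le G_+^n(t,p,y)+Lh/c_0,
\]
and $G_-^n$ is treated in the same way. Thus $G^n$ is Lipschitz in $y$, uniformly in $n$. Take difference quotients of \eqref{eq:pen} in $y$ and apply Lemma \ref{lem:lin}(b) and (c). This shows that $V^n_y\in\cW$ on each leaf, with $|V^n_{yy}|\le C$ and uniform local bounds.

By \eqref{eq:W} and \eqref{eq:cone}, $W^n$ is uniformly Lipschitz in $(p,y)$. Hence $V^n$, $V_y^n$ and $W^n$ converge locally uniformly along a subsequence. All bounds pass to the limit, and $|\beta_n(W^n)|\le L$ gives $-\ell\le W\le u$. The observation after Lemma \ref{lem:lin} gives the continuity of $V_{yy}$ and $W_y$.

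On a compact subset of $\cC$, both $G^n$ and $\beta_n(W^n)$ vanish for large $n$. On the sets $\{W=u\}$ and $\{W=-\ell\}$ of a leaf, the derivatives $W_t$, $W_y$ and $W_{yy}$ vanish a.e. This proves (iii).
\end{proof}

\section{Free boundaries and smooth fit}\label{sec:fb}

Define the lower and upper control barriers by
\[
\xL(t,y)\triangleq\sup\{p+at+by:W(t,p,y)=-\ell\},\qquad\xU(t,y)\triangleq\inf\{p+at+by:W(t,p,y)=u\},
\]
with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. Since $V\ge0$, we have $\xL<\infty$ and $\xU>-\infty$. Since $W$ is non-decreasing and Lipschitz in $p$, we have $\cC=\{\xL<x<\xU\}$ and $\inf(\xU-\xL)>0$.

The continuous function $Q\triangleq W_y\ge0$ vanishes at $t=T$. It also vanishes outside $\cC$, where $W$ is extremal. Put
\[
x_\ell\triangleq\sup\{x:f'(x)<-\rho\ell\}<\infty,\qquad x_u\triangleq\inf\{x:f'(x)>\rho u\}>-\infty,
\]
so that $x_\ell\le x_u$.

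\begin{proposition}\label{prop:fb}
We have $\xL\le x_\ell\le x_u\le\xU$. For each $t$, each barrier is either identically infinite or Lipschitz in $y$, with a constant independent of $t$. Both barriers are continuous from $[0,T]\times\R$ to $[-\infty,\infty]$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:fb}]
We treat $\xU$, the other barrier being symmetric. On a fixed leaf, put $U\triangleq u-W\ge0$. By \eqref{eq:obst}, $\cL U=(f'(x)-\rho W)\mathbf 1_\cC$.

\textbf{Location.} Where $x<x_u$ we have $\cL U-\rho U\le0$. Suppose that $U(t_0,y_0)=0$ at such a point, so that $t_0<T$. Lemma \ref{lem:lin}(d) gives $U(t_0,y)=0$ for all $y\le y_0$. Apply it again on $[t_0,T)\times I$, with $I$ far to the left. This contradicts $U(T,\cdot)=u>0$.

\textbf{Dependence on $y$.} Put $\overline p\triangleq\xU-at-by$. For $h>0$, \eqref{eq:cone} gives
\begin{equation}\label{eq:lip}
\overline p(t,y)-h/c_0\le\overline p(t,y+h)\le\overline p(t,y)-c_0h ,
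\end{equation}
which proves the second assertion.

\textbf{Continuity.} The set $\{W=u\}$ is closed, so $\overline p$ is lower semicontinuous. By \eqref{eq:lip}, upper semicontinuity follows from this claim: if $U(t_0,y_0)=0$ on a leaf and $y_1>y_0$, then $U(t,y_1)=0$ for all $t$ near $t_0$.

Let $r\triangleq(y_1-y_0)/2$ and $I\triangleq(y_1-r,y_1+r)$. Note that $U(t_0,\cdot)=0$ on $[y_0,\infty)$. By the first step and continuity, there is $\eta>0$ such that, for $t$ near $t_0$, we have $f'(x)-\rho u\ge\eta$ on $I$ and $W>-\ell$ on $[y_0,\infty)$. We use the usual quadratic barrier for obstacle problems, $\psi\triangleq\epsilon(y-y_1)^2$, with $\epsilon>0$ so small that $\cL\psi\le\eta$ on $[0,T]\times I$. Choose $\delta\in(0,T-t_0)$ such that these properties hold, and $U\le\epsilon r^2$ on $\overline I$, whenever $t\ge0$ and $|t-t_0|\le\delta$.

Suppose that $U(t',y_1-r)=0$ for some $t'\in(t_0,t_0+\delta)$. Then $U\le\psi$ on $\{t'\}\times I$ and on the lateral boundary. On $\{U>\psi\}$ we have $\cL(U-\psi)\ge0$. Lemma \ref{lem:lin}(a) gives $U\le\psi$ for $(t_0-\delta)^+\le t\le t'$, and the claim follows.

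Otherwise, the strip $(t_0,t_0+\delta)\times(y_0,y_1-r)$ lies in $\cC$. We show that this is impossible. Differentiating \eqref{eq:obst} in $y$ gives
\[
\cL Q+(\mu_y-\rho)Q=-bf''\le0
\]
in distributions on $\cC$. Since $Q(t_0,\cdot)=0$ on $(y_0,\infty)$, Lemma \ref{lem:lin}(d) gives $Q=0$ on the strip. For each $t\in(t_0,t_0+\delta)$, the same lemma on thin rectangles shows that $Q(t,\cdot)$ vanishes on the whole interval $\{y:(t,p,y)\in\cC\}$, and hence on $\R$. Thus $W(t,\cdot)$ is a constant in $(-\ell,u)$. By \eqref{eq:obst}, $f'$ is then constant, and $f\ge0$ forces $f'=0$. This contradicts $f'(x)-\rho u\ge\eta$ on $I$.
\end{proof}

\begin{proposition}\label{prop:C2}
The function $V$ belongs to $C^{1,2}([0,T]\times\R^2)$ and has bounded first and second derivatives in $(p,y)$. Moreover, $G=0$ if $\xL\le x\le\xU$, and $G>0$ otherwise.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:C2}]
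\textbf{Time derivative.} By \eqref{eq:obst}, in distributions,
\[
G_p=\cL W-\rho W+f'(x)=(f'(x)-\rho W)\mathbf 1_{\cC^c}.
\]
Every line in the $p$-direction meets the open set $\cC$, on which $G=0$. Hence, a.e.,
\[
G=\int_{x\wedge\xU}^{x}\big(f'(r)-\rho u\big)\rd r+\int_x^{x\vee\xL}\big(-f'(r)-\rho\ell\big)\rd r .
\]
By Proposition \ref{prop:fb}, the right-hand side is continuous and has the stated sign. Then \eqref{eq:G} and Proposition \ref{prop:limit}(ii) show that $V_t$ is continuous.

\textbf{Second derivatives.} It remains to show that $W$ has a continuous derivative in the direction $(-b,1)$. There is no diffusion across leaves, so we identify this derivative as the unique solution of a Dirichlet problem. Let $p_j\to p$ and $0\ne h_j\to0$, and put
\[
R_j(t,y)\triangleq\frac{W(t,p_j-bh_j,y+h_j)-W(t,p_j,y)}{h_j}.
\]
By \eqref{eq:cone},
\begin{equation}\label{eq:Rj}
|R_j(t,y)|\le C\sup_{|y'-y|\le C|h_j|}Q(t,p_j,y').
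\end{equation}
Let $O\triangleq\{(t,y):t<T,\ (t,p,y)\in\cC\}$. On a compact subset of $O$, and for large $j$, the term $f'$ cancels when we subtract the two instances of \eqref{eq:obst}. This leaves
\[
\cL^{\mu(\cdot,p_j,\cdot)}R_j-\rho R_j=-\frac{\mu(t,p_j-bh_j,y+h_j)-\mu(t,p_j,y)}{h_j}\,Q(t,p_j-bh_j,y+h_j).
\]
The derivatives $\mu_p$ and $\mu_y$ are continuous, because $Q$ and $V_{yy}$ are. By interior $L^q$ estimates, every subsequence of $(R_j)$ has a further subsequence that converges locally uniformly in $O$ to a solution of
\[
\cL R-\rho R=-(\mu_y-b\mu_p)Q,\qquad|R|\le CQ .
\]
Extended by zero outside $O$, the function $R$ is bounded and continuous on $[0,T]\times\R$. By Lemma \ref{lem:lin}(a) there is only one such solution, which we call $R^p$.

Together with \eqref{eq:Rj} at points outside $O$, this shows that $R_j(t_j,y_j)\to R^p(t,y)$ whenever $(t_j,p_j,y_j,h_j)\to(t,p,y,0)$. Taking constant sequences $(t_j,p_j,y_j)$ shows that the directional derivative exists and equals $R^p$. Choosing $h_j$ with $|R_j(t_j,y_j)-R^{p_j}(t_j,y_j)|\le1/j$ shows that it is continuous. Therefore $V_{pp}=(Q-R^p)/b$ is bounded and continuous.
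\end{proof}

\section{Classical solution and the optimal control policy}\label{sec:main}

We return to the coordinates $(t,x,y)$ and write $D\triangleq b\partial_x+\partial_y$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:prior} and \ref{as:abm} hold, and let $\gamma\ge0$.
\begin{enumerate}
\item[(i)] The value function $v$ belongs to $C^{1,2}([0,T]\times\R^2)$, is convex in $x$, and has bounded first and second derivatives in $(x,y)$. It satisfies \eqref{eq:HJB} at every point, and $v(T,\cdot,\cdot)=0$.
\item[(ii)] We have $\{-\ell<v_x<u\}=\{\xL(t,y)<x<\xU(t,y)\}$. The barriers are uniformly separated and continuous with values in $[-\infty,\infty]$. For each $t$, each of them is either identically infinite or Lipschitz in $y$, uniformly in $t$.
\item[(iii)] For every initial state there is exactly one optimal policy $A^*$, up to indistinguishability. It is characterised by
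\begin{equation}\label{eq:Sk}
\begin{gathered}
\xL(s,Y_s)\le X_s\le\xU(s,Y_s)\quad\text{for all }s\in[t,T],\\
\int_{[t,T]}\mathbf 1_{\{X_s>\xL(s,Y_s)\}}\rd A_s^+=\int_{[t,T]}\mathbf 1_{\{X_s<\xU(s,Y_s)\}}\rd A_s^-=0,
\end{gathered}
\end{equation}
and it is continuous apart from a possible initial jump.
\item[(iv)] Under $A^*$, the supremum in \eqref{eq:J} is attained by $\zeta_s=Dv(s,X_s,Y_s)$, and $(v,Dv)(s,X_s,Y_s)$ solves the BSDE \eqref{eq:BSDE}. For any policy, every solution of \eqref{eq:BSDE} with $J\ge0$ satisfies $J_{t-}\ge v(t,x,y)$.
\item[(v)] Among continuous functions on $[0,T]\times\R^2$ that vanish at $T$, are bounded below and grow at most linearly, $v$ is the only viscosity solution of \eqref{eq:HJB} on $[0,T)\times\R^2$.
\end{enumerate}
\end{theorem}

For a Gaussian prior, $y\mapsto m(t,y)$ is affine and invertible. The theorem therefore also holds with the belief as the state variable.

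\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $w(t,x,y)\triangleq V(t,x-at-by,y)$. By Propositions \ref{prop:limit}--\ref{prop:C2}, $w$ has the properties in (i) and (ii). Moreover, $\cA w=G$ vanishes exactly on $\{\xL\le x\le\xU\}$.

\textbf{The reflected policy.} For the process $X_s-as-bY_s$, conditions \eqref{eq:Sk} form a Skorokhod problem in a time-dependent interval \citep[cf.][]{BKR09}. To solve it, jump to the nearest point of the interval at time $t$. Then alternate between the one-sided reflections at the two ends, switching whenever the opposite end is reached. The ends are continuous and distinct, so the switching times cannot accumulate. The resulting policy $A^*$ is adapted and is continuous after time $t$.

If $\Delta$ is the difference of the inventories under two solutions of \eqref{eq:Sk}, then $\rd(\Delta_s^2)\le2\Delta_s\rd\Delta_s\le0$, so $\Delta=0$. Since $\rd A^+$ and $\rd A^-$ are carried by disjoint sets, the two policies agree.

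\textbf{Verification.} Fix $A\in\mathcal D$ and a bounded $\zeta$, and put $Z_s\triangleq Dw(s,X_s,Y_s)$. This process is bounded, so the stochastic integral in It\^o's formula for $e^{-\rho(s-t)}w(s,X_s,Y_s)$ is a $\Pp^\zeta$-martingale. The expectation in \eqref{eq:J} therefore equals
\begin{equation}\label{eq:ver}
w(t,x,y)+\E^\zeta\bigg[\int_t^Te^{-\rho(s-t)}\big(\cA w(s,X_s,Y_s)-\mathcal E_s\big)\rd s+\Xi\bigg],
\end{equation}
where
\begin{align*}
\mathcal E_s&\triangleq H(s,Y_s,Z_s)-H(s,Y_s,\zeta_s)-H_z(s,Y_s,\zeta_s)(Z_s-\zeta_s),\\
\Xi&\triangleq\int_t^Te^{-\rho(s-t)}\big((\ell+w_x)\rd A_s^{+,c}+(u-w_x)\rd A_s^{-,c}\big)\\
&\quad+\sum_{t\le s\le T}e^{-\rho(s-t)}\big(w(s,X_s,Y_s)-w(s,X_{s-},Y_s)+\ell\Delta A^+_s+u\Delta A^-_s\big),
\end{align*}
and $A^{\pm,c}$ are the continuous parts. The terms $\cA w$ and $\Xi$ are non-negative. The term $\mathcal E$ is bounded, and it is non-negative because $H$ is convex in $z$. Thus \eqref{eq:ver} is valid even when it is infinite.

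The choice $\zeta=Z$ makes $\mathcal E$ vanish, so $J(t,x,y;A)\ge w(t,x,y)$. For $A=A^*$, both $\cA w$ and $\Xi$ vanish. Hence $J(t,x,y;A^*)=w(t,x,y)$, with the supremum attained at $\zeta=Z$. This proves that $v=w$, and with it (i), (ii) and the optimality of $A^*$.

If $A$ is any optimal policy, \eqref{eq:ver} with $\zeta=Z$ forces, almost surely, $\Xi=0$ and $\cA w(s,X_s,Y_s)=0$ for a.e.\ $s$. By right-continuity, $X$ lies between the barriers on $[t,T)$, and the barriers are infinite at $T$. The identity $\Xi=0$ implies that $\rd A^+$ is carried by $\{w_x(s,X_s,Y_s)=-\ell\}$ and $\rd A^-$ by $\{w_x(s,X_s,Y_s)=u\}$. So $A$ satisfies \eqref{eq:Sk}, which proves (iii).

The same It\^o formula shows that $(v,Dv)(s,X_s,Y_s)$ solves \eqref{eq:BSDE} under $A^*$. Now let $(J,Z)$ solve \eqref{eq:BSDE} for some policy, with $J\ge0$. The sum of $e^{-\rho(s-t)}J_s$ and the cost accumulated in \eqref{eq:J} up to time $s$ is a local $\Pp^\zeta$-supermartingale, by convexity of $H$. It is bounded below, so it is a supermartingale. Hence $J_{t-}\ge J(t,x,y;A)\ge v(t,x,y)$, which proves (iv).

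\textbf{Uniqueness, upper bound.} Let $\tilde v$ be a viscosity solution in the class of (v). Choose a finite $x_0\in[x_\ell,x_u]$ and put $\psi\triangleq e^{\lambda(T-t)}(1+(x-x_0)^2+y^2)$. Suppose that $\tilde v-v-\epsilon\psi$ is positive somewhere. It then has a positive maximum, attained at a point with $t<T$. There the subsolution property gives $-\ell\le v_x+\epsilon\psi_x\le u$.

This excludes $x>\xU$, where $v_x=u$ and $\psi_x>0$. It excludes $x<\xL$ in the same way. Hence $\cA v=0$ at the maximum. As $|\mu|\le C(1+|y|)$, the subsolution property gives
\[
0\le\epsilon\big(\psi_t+a\psi_x+\tfrac12D^2\psi+\mu D\psi\big)+\tfrac12\gamma\overline S\epsilon^2(D\psi)^2\le\epsilon\psi\big(C-\lambda+C\epsilon e^{\lambda T}\big).
\]
This is false for $\lambda=C+1$ and all small $\epsilon$. Thus $\tilde v\le v$.

\textbf{Uniqueness, lower bound.} Let $r\triangleq(1+x^2+y^2)^{1/2}$ and $\chi\triangleq\delta r^{-\epsilon}$, with $\delta,\epsilon\in(0,1)$. Since $0\le v\le Cr$ and $\nabla v$ is bounded, the first and second spatial derivatives of $\chi v$ equal $\chi$ times those of $v$, up to $O(\epsilon)$. The function $H-mz$ is non-negative and locally Lipschitz in $z$, uniformly in $(t,y)$. Also $1-\chi\le1-\delta+\epsilon r$. Therefore
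\[
\cA(\chi v)\ge\chi\cA v+(1-\chi)f-C(1-\chi)-C\epsilon r\ge-C_2(1-\delta)-C_2\epsilon r
\]
for some constant $C_2$. For $\eta>0$, put
\[
\phi\triangleq\chi v-\eta e^{\lambda(T-t)}r-C_2(1-\delta)(T-t).
\]
By convexity of $H$, we can fix $\lambda$, independently of $\delta,\eta,\epsilon$, so that $\cA\phi\ge(\eta-C_2\epsilon)r$. Given $\delta$, choose first $\eta$ and then $\epsilon$ so small that $\cA\phi>0$ and $-\ell<\phi_x<u$ everywhere.

Now $\phi\to-\infty$ as $r\to\infty$, while $\tilde v$ is bounded below, and $\phi<0$ at $T$. If $\phi-\tilde v$ were positive somewhere, it would have a positive maximum with $t<T$. This contradicts the supersolution property. So $\phi\le\tilde v$. Letting $\epsilon\to0$, $\eta\to0$ and $\delta\to1$, in this order, gives $v\le\tilde v$ and proves (v).
\end{proof}

\section{Conclusion}\label{sec:concl}

We have strengthened the viscosity characterisation of singular inventory control under smooth ambiguity. For Lipschitz coefficients, viscosity solutions that are bounded below are, in the interior, continuously differentiable along the noise. For an arithmetic Brownian inventory with a convex Lipschitz holding cost and no terminal cost, the value function is a classical solution and reflection between two barriers is the only optimal policy. The second result holds for untruncated Bayesian beliefs and any prior with uniformly bounded posterior variance.

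For state-dependent coefficients or reflected beliefs, Theorem \ref{thm:general} is a statement about the HJB equation. We have not re-derived the viscosity property of the value function in that setting, and we do not claim $C^{1,2}$ regularity there. Our proof of Theorem \ref{thm:main} uses the fact that the uncontrolled state stays on one leaf, which generally fails in both cases. It also remains to decide whether the barriers are more than continuous in time, and how they move with the degree of ambiguity aversion.

\end{document}
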